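# On Learning Mixtures That Do Not Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achlioptas and McSherry showed that a mixture of $k$ Gaussian or log-concave distributions can be clustered when every two means are separated by $(\sigma_i+\sigma_j)(1/w_i+1/w_j)^{1/2}$ plus a concentration term. They also exhibited an arrangement of means at this scale that collapses under spectral projection. We prove that collapse is essentially the only obstruction, for every arrangement of means and all weights and variance bounds. A polynomial-time algorithm classifies every point, from a number of samples nearly linear in the dimension, under two conditions. The means must be separated by a polylogarithmic multiple of $\sigma_i+\sigma_j$. In addition, the means of every sub-mixture must have, in some direction, a standard deviation exceeding the *smallest* of its $\sigma_i$ by a factor $\mathrm{polylog}(1/w_{\min})$. Conversely, any sub-mixture that fails the second condition with factor $1$ can be realized by Gaussians that low-degree tests cannot tell from a single Gaussian with fewer than about $d^{3/2}$ samples. The algorithm extends to higher moments.

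**Keywords:** learning mixtures of distributions, mean separation, log-concave distributions, semidefinite programming, low-degree lower bounds.

## 1 Introduction

Let $D=\sum_i w_iD_i$ be a mixture of $k$ distributions on $\mathbb R^d$. Component $D_i$ has mean $\mu_i$ and covariance $\Sigma_i\preceq\sigma_i^2I$, where $\sigma_i>0$, and we write $\Delta_{ij}=\|\mu_i-\mu_j\|$. The *label* of a sample is the component that produced it. We wish to recover the labels of $n$ samples when the components are unknown Gaussian or log-concave distributions.

The first guarantees, due to Dasgupta [7] and Arora and Kannan [2], needed a separation that grows with $d$. Spectral projection removed this dependence, in the work of Vempala and Wang [26] for spherical Gaussians and of Kannan, Salmasian and Vempala [16] in general. Achlioptas and McSherry [1] proved that for arbitrary Gaussians it suffices to have
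$$\Delta_{ij}\gtrsim(\sigma_i+\sigma_j)\left((1/w_i+1/w_j)^{1/2}+(k\log n)^{1/2}+k\right),$$
with a similar bound in the log-concave case.

Following Kumar and Kannan [18] and Awasthi and Sheffet [3], Li, Li, Ling, Strohmer and Wei [21] reached a separation of order $\bar\sigma(1/w_i+1/w_j)^{1/2}+(\sigma_i+\sigma_j)\sqrt{\log n}$, where $\bar\sigma^2=\sum_l w_l\sigma_l^2$. For clusters of equal size they replace the first term by $(\sigma_i+\sigma_j)\sqrt k$. Diakonikolas, Kane, Lee and Pittas [10] assume only bounded covariances, and find an approximate refinement of the clustering at separation $(\sigma_i+\sigma_j)/\sqrt{w_{\min}}$.

With moments of order $t$ and $d^{O(t)}$ samples, Hopkins and Li [15] and Kothari, Steinhardt and Steurer [17] need only $\sigma_{\max}w_{\min}^{-O(1/t)}$. Their methods now apply to all subgaussian [8] and all log-concave [24] components. Polylogarithmic separation suffices in polynomial time for identity covariances [22], but statistical query lower bounds rule this out for unknown covariances [11]. The affine-invariant condition of Brubaker and Vempala [6] is of a different kind and is incomparable with ours.

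For unknown covariances and equal weights, all the Euclidean guarantees above ask for a power of $k$ from every pair of means. The lower bounds show only that *some* arrangement of the means needs it. We determine which arrangements do.

For a set $V$ of components, let $w_V=\sum_{i\in V}w_i$, $\mu_V=\sum_{i\in V}w_i\mu_i/w_V$ and $\sigma_V=\min_{i\in V}\sigma_i$. For even $t\ge2$, the *spread* of $V$ is
$$\mathrm{spr}_t(V)=\max_{\|u\|=1}\Big(\sum_{i\in V}\frac{w_i}{w_V}\langle u,\mu_i-\mu_V\rangle^t\Big)^{1/t}.$$
Our hypotheses are separation and non-collapse:
$$\Delta_{ij}\ge\Lambda(\sigma_i+\sigma_j)\quad\text{for all } i\ne j,\tag{S}$$
$$\mathrm{spr}_t(V)\ge\Lambda\,\sigma_V\quad\text{for all } V \text{ with } |V|\ge2.\tag{N}$$
Our main result, Theorem 4, is that $\Lambda=O(\log^{7/2}(2/w_{\min}))$ suffices. To classify $n$ points without any error, we add to (S) the usual tail term, which is $(\sigma_i+\sigma_j)\sqrt{\log n}$ for Gaussians. For $t=2$ the number of samples is nearly linear in $d$.

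Section 3.1 derives three consequences, stated here up to logarithmic factors and assuming (S).

- In the weight term of [1], $\sigma_i+\sigma_j$ can be replaced by $\min(\sigma_i,\sigma_j)$. Higher moments also replace the exponent $1/2$ by $1/t$.
- If the means lie in $r$ dimensions, the weights matter only through their ratios, and $\sqrt k$ becomes $\sqrt r$.
- For equal weights, the $q$-th nearest neighbor of $\mu_i$ need only be at distance $\sigma_iq^{1/t}$, in place of $\sigma_ik^{1/t}$.

We also prove a converse for $t=2$ that applies to every arrangement. If a set $V$ violates (N) with $\Lambda=1$, its sub-mixture can be made hard for low-degree polynomials up to about $d^{3/2}$ samples (Theorem 6). The gap between the two bounds is the factor $\Lambda$, which does not depend on $d$.

Our algorithm returns the partition itself, whereas that of [1] returns a hierarchy containing it. On the other hand, ours solves semidefinite programs, and its sample size has a larger polynomial dependence on $k$ and $1/w_{\min}$. On worst-case arrangements Theorem 4 also loses the factor $\Lambda$. Theorem 5 avoids both this factor and the extra samples under the hypotheses of [1].

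## 2 Our Techniques and Results

Fix an even $t\ge2$. Constants, including those in $O(\cdot)$, may depend on $t$ only. The algorithm is given a lower bound $w\le1/2$ on the weights and an upper bound $k\le1/w$ on the number of components. Put $\lambda=\log(2/w)$. For a sample $y$ with label $j$, let $\zeta_y=(y-\mu_j)/\sigma_j$. By the inequalities of Minkowski and Jensen, for every point $c$,
$$\mathrm{spr}_t(V)\le2\max_{\|u\|=1}\Big(\sum_{j\in V}\frac{w_j}{w_V}\langle u,\mu_j-c\rangle^t\Big)^{1/t}.\tag{1}$$

We repeatedly remove from the sample a subset that is nearly as tight as possible. Non-collapse forces the mean of almost every such subset to lie near a true mean. The danger is that a wide component is never seen, because many narrow components each take a little of it. Condition (N) limits what any *one* component can take. A dilation inequality for log-concave measures will show that, among the components already located, all but one take very little in total. Hence each pass is likely to locate a new mean.

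This section is deterministic, and probabilities enter in Section 3. Several of its ingredients are borrowed. Tight subsets are peeled off in [5], and scales are treated in increasing order in [10]. Recursion on overlapping subsets comes from the multifilter of [13], and our ball growing is that of Awerbuch and Peleg [4]. Comparing candidate means along their pairwise differences is standard in list-decodable estimation.

### 2.1 Finding a Tight Subset

Let $\tilde{\mathbf E}$ range over the linear functionals on forms of degree $t$ in $v\in\mathbb R^d$ that are nonnegative on squares and satisfy $\tilde{\mathbf E}\|v\|^t=1$. These are the pseudo-expectations of [15, 17]. Let $\mathcal F$ be the family of functions
$$N(x)=\big(\tilde{\mathbf E}\langle v,x\rangle^t\big)^{1/t}.$$
For $t=2$ these are the functions $(x^TQx)^{1/2}$ with $Q\succeq0$ and $\operatorname{tr}Q=1$. We use four properties.

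- Each $N$ is a seminorm. Indeed, $N^t$ is homogeneous, even and nonnegative, and it is convex because $\tilde{\mathbf E}\langle v,x\rangle^{t-2}\langle v,u\rangle^2\ge0$.
- We have $N(x)^t=(x^{\otimes t/2})^TQ\,x^{\otimes t/2}$ for some $Q\succeq0$ of trace $1$. In particular $N(x)\le\|x\|$.
- For every unit vector $u$, the function $|\langle u,\cdot\rangle|$ lies in $\mathcal F$.
- The set $\{N^t:N\in\mathcal F\}$ is compact and convex, with a semidefinite description of size $d^{O(t)}$.

The *width* of a finite set $X$ of samples is
$$\mathrm{wd}(X)=\max_{N\in\mathcal F}\big(\operatorname{avg}_{y,y'\in X}N(y-y')^t\big)^{1/t}.$$
If $\bar\mu_X$ is the mean of $X$, Jensen's inequality gives, for every unit $u$,
$$\operatorname{avg}_{y\in X}\langle u,y-\bar\mu_X\rangle^t\le\mathrm{wd}(X)^t.\tag{2}$$

**Lemma 1.** *Given a finite set $Z$ and $R>0$, we can find in polynomial time either*

*(a) a set $G\subseteq Z$ with $|G|\ge|Z|/2$ and $\mathrm{wd}(G)\le2R$, or*

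*(b) a seminorm $N\in\mathcal F$ such that every subset of $Z$ of $N$-diameter at most $R/6$ has at most $\frac{24}{25}|Z|$ points.*

*Proof.* By the minimax theorem,
$$\max_N\ \operatorname{avg}_{y,y'}\min\{N(y-y')^t,R^t\}=\min_{\psi:Z^2\to[0,1]}\ \max_N\ \operatorname{avg}_{y,y'}\big[\psi(y,y')N(y-y')^t+(1-\psi(y,y'))R^t\big].$$
Solving both convex programs to accuracy $R^t/200$ yields either an $N$ of value at least $R^t/9$ or a $\psi$ of value at most $R^t/8$.

In the first case, suppose a fraction $p$ of $Z$ has diameter at most $R/6$. Then $1/9\le1/36+1-p^2$, so $p\le24/25$.

In the second case, let $G=\{y:\operatorname{avg}_{y'}\psi(y,y')\ge3/4\}$. Since $\operatorname{avg}(1-\psi)\le1/8$, we have $|G|\ge|Z|/2$. Fix $N$ and let $g(y)=\operatorname{avg}_{y'}\psi(y,y')N(y-y')^t$. The average of $g$ over $G$ is at most $R^t/4$. For $y,z\in G$, the weights $\min\{\psi(y,y'),\psi(z,y')\}$ have average at least $1/2$ over $y'$. Averaging the inequality
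$$N(y-z)^t\le2^{t-1}\big(N(y-y')^t+N(z-y')^t\big)$$
with these weights gives $N(y-z)^t\le2^t(g(y)+g(z))$. Hence $\mathrm{wd}(G)\le2R$. □

Let $\rho$ be a seminorm with $\rho\le\|\cdot\|$, and define
$$\mathrm{size}(X)=\max\{\mathrm{wd}(X),\ \mathrm{diam}_\rho(X)\}.$$
The next procedure takes a set $Y$ with $4h\le|Y|\le m$, where $h$ and $m$ are integer parameters. Put $H=\lceil26\log(m/h)\rceil$.

**Tight**$(Y,\rho)$:

1. If $h$ points of $Y$ coincide, return them.
2. For each positive scale $s=2^{-a}\|y'-y''\|$, with $y',y''\in Y$ and integer $0\le a\le\log_2m$, set $r=2s\sqrt H$ and $R=24(H+1)r$. For each $y\in Y$, *explore* the set $\{z\in Y:\rho(z-y)\le s\}$ if it has at least $2h$ points.
3. To explore $Z$, apply Lemma 1. In case (a), record $G$. In case (b), set $U=Z$ and repeat the following while some $y\in U$ has at least $2h$ points of $U$ within $N$-distance $2r$:
   - let $B_a=\{z\in U:N(z-y)\le2ar\}$, and take the least $a\ge1$ with $|B_{a+1}|\le\frac{26}{25}|B_a|$;
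   - explore $B_{a+1}$, and delete $B_a$ from $U$.
4. Return a set recorded at the smallest scale that recorded one.

**Theorem 1.** *Tight runs in polynomial time and returns $T\subseteq Y$ with $|T|\ge h$. Moreover, $\mathrm{size}(T)\le K\,\mathrm{size}(X)$ for every $X\subseteq Y$ with $|X|=4h$, where $K=192(H+1)\sqrt H$.*

*Proof.* We may assume that step 1 does not apply. Since $(26/25)^H\ge m/h$, the index chosen in step 3 satisfies $a\le H$. So $B_{a+1}$ has $N$-diameter at most $R/6$, and therefore at most $\frac{24}{25}|Z|$ points. Explored sets have at least $2h$ points, so their depth in the recursion is less than $H$. The deleted sets $B_a$ are disjoint, so the children of $Z$ have total cardinality at most $\frac{26}{25}|Z|$. Each level of a recursion tree thus has total cardinality at most $(26/25)^Hm=\mathrm{poly}(m)$, which bounds the running time.

Now fix $X$. Its size lies between $\mathrm{diam}(X)/m$ and its Euclidean diameter $\mathrm{diam}(X)$. So some scale satisfies $\mathrm{size}(X)\le s\le2\,\mathrm{size}(X)$. At this scale one of the sets explored in step 2 contains $X$.

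Suppose that a set $Z$ explored at depth $\ell$ contains all but $\ell h/H$ points of $X$, and that case (b) occurs. Some $x_0\in X$ has $\operatorname{avg}_{x\in X}N(x-x_0)^t\le s^t$. By Markov's inequality, at most $h/H$ points of $X$ are at $N$-distance more than $r$ from $x_0$. The other points of $X\cap Z$ form a set $X'$ with $|X'|\ge3h$ and $N$-diameter at most $2r$. The loop cannot stop while $X'\subseteq U$. The first time a deleted set $B_a$ meets $X'$, we have $X'\subseteq B_{a+1}$. So the supposition holds again at depth $\ell+1$.

As the depth is bounded, case (a) must occur at scale $s$. Any set recorded at this scale or a smaller one has size at most $2R\le K\,\mathrm{size}(X)$. □

### 2.2 Peeling Tight Subsets

For a finite list $L\subset\mathbb R^d$ of candidate means, define the seminorm
$$\rho_L(x)=\max_{c\ne c'\in L}\frac{|\langle c-c',x\rangle|}{\|c-c'\|},$$
which is zero if $|L|\le1$. We have $\rho_L\le\|\cdot\|$, with equality on differences of points of $L$. When $L$ is clear, we write $B(c,r)=\{x:\rho_L(x-c)\le r\}$.

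Let $A$ be a set of $m\ge200k/w$ samples, and put $h=\lfloor wm/(200k)\rfloor$. Then $m/h\le400k/w$, so $K=O(\lambda^{3/2})$.

**Peel**$(A,L)$:

1. While at least $4h$ samples remain, apply Tight to them with the seminorm $\rho_L$, and remove the set it returns.
2. Output the means of the removed sets.

Let $\phi\ge1$ and $u_{jl}=(\mu_j-\mu_l)/\Delta_{jl}$. A sample $y$ with label $j$ is *typical* if $\rho_L(\zeta_y)\le\phi$ and $|\langle u_{jl},\zeta_y\rangle|\le\phi$ for all $l\ne j$. We call $A$ *regular* if the following hold.

- (R1) Each label $j$ occurs between $w_jm/2$ and $2w_jm$ times.
- (R2) At most $h$ samples are not typical.
- (R3) For all $N\in\mathcal F$ and all $X\subseteq A$ with $|X|\ge h$, we have $\operatorname{avg}_{y\in X}N(\zeta_y)^t\le2\phi^t$.

Finally, set
$$\beta=3K\phi,\qquad M=4\big(1+\log_2 4k\big)\big(1+\log_2(4k/w)\big),\qquad\gamma=2\sqrt M\,\beta.$$
Note that $\gamma=O(\lambda^{5/2}\phi)$ and $\gamma\ge13\beta$.

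**Theorem 2.** *Assume (S) and (N) with $\Lambda\ge300\gamma$, and let $A$ be regular. Then some of the sets removed by Peel, which together contain all but $wm/20$ samples, can each be assigned a component, called its owner, so that:*

*(a) if $j$ owns $T$, then $\|\bar\mu_T-\mu_j\|\le\gamma\sigma_j$ and $T\subseteq B(\mu_j,2\beta\sigma_j)$;*

*(b) for $i\ne j$, the sets owned by $j$ contain in total at most $w_im/10$ samples with label $i$.*

*Proof.* Call a sample *stray* if it is not typical, or if it is still present at a time when fewer than $4h$ typical samples with its label remain. There are at most $h+4kh\le wm/40$ stray samples, and they include all samples that are never removed. Call a removed set *clean* if at most half of it is stray. The clean sets contain all but $wm/20$ samples, and we assign owners to them.

Suppose a removed set $T$ contains a non-stray sample with label $j$. When $T$ was chosen, $4h$ typical samples with label $j$ were available. They have $\rho_L$-diameter at most $2\phi\sigma_j$ and, by (R3), width at most $2\cdot2^{1/t}\phi\sigma_j\le3\phi\sigma_j$. Theorem 1 gives
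$$\mathrm{size}(T)\le\beta\sigma_j.\tag{3}$$

*Choosing the owner.* Let $T$ be clean, and let $n_j$ count its non-stray samples with label $j$. The labels in $J=\{j:n_j\ge|T|/(4k)\}$ account for at least $|T|/4$ of these samples. For distinct $j,l\in J$, typical samples with these two labels differ along $u_{jl}$ by at least $(\Lambda-\phi)(\sigma_j+\sigma_l)\ge\beta\sigma_j$. Such pairs are at least a fraction $(4k)^{-2}$ of all pairs in $T$. By (3),
$$\beta\sigma_j\le4k\,\mathrm{wd}(T)\le4k\beta\sigma_l.$$
So the $\sigma_j$ with $j\in J$ lie within a factor $4k$ of each other. The ratios $n_j/w_j$ lie within a factor $4k/w$ of each other.

Split both ranges dyadically. We obtain $V\subseteq J$ on which $\sigma_j$ and $n_j/w_j$ each vary by a factor at most $2$, and for which $n_V=\sum_{j\in V}n_j\ge|T|/M$.

For each of these $n_V$ samples, write $\mu_j-\bar\mu_T=(y-\bar\mu_T)-\sigma_j\zeta_y$. Apply Minkowski's inequality, and then (2), (3) and (R3) to $T$. For every unit $u$ we get
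$$\Big(\sum_{j\in V}\frac{n_j}{n_V}\langle u,\mu_j-\bar\mu_T\rangle^t\Big)^{1/t}\le M^{1/t}\big(\beta\sigma_V+2\cdot2^{1/t}\phi\sigma_V\big)\le\gamma\sigma_V.\tag{4}$$
Since $w_j/w_V\le2n_j/n_V$, inequality (1) gives $\mathrm{spr}_t(V)\le3\gamma\sigma_V$. By (N), $V$ consists of a single component $j$, which we declare to be the owner. Now (4) says that $\|\bar\mu_T-\mu_j\|\le\gamma\sigma_j$. Also, $T$ contains a typical sample with label $j$ and has $\rho_L$-diameter at most $\beta\sigma_j$. This proves (a).

*Bounding what one owner takes.* Fix $i\ne j$ and let $\sigma=\min(\sigma_i,\sigma_j)$. Suppose $j$ owns $T$, and $T$ contains $q>0$ non-stray samples with label $i$. Along $u_{ij}$, each of them is at distance at least $\Delta_{ij}-\phi\sigma_i-\gamma\sigma_j\ge\Delta_{ij}/2$ from $\bar\mu_T$. Inequality (3) holds for both $i$ and $j$, so (2) yields
$$q\le|T|\,(2\beta\sigma/\Delta_{ij})^t.$$
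At least a fraction $1/M$ of each set owned by $j$ has label $j$. By (R1), these sets have total cardinality at most $2Mw_jm$.

Apply (N) to $\{i,j\}$, and use (1) with $c=\mu_j$. This gives $w_j(\sigma/\Delta_{ij})^t\le w_i(2/\Lambda)^t$. The sum of $q$ over the sets owned by $j$ is therefore at most
$$2M(4\beta/\Lambda)^t\,w_im\le8(\gamma/\Lambda)^2w_im\le w_im/20.$$
Adding the stray samples proves (b). □

### 2.3 From a List of Candidates to a Partition

Peeling will produce a list $L$ that contains a point near every mean, along with duplicates and useless points. We now extract one center per component, without knowing the $\sigma_i$. Let $\hat D$ be the empirical distribution of a validation sample.

**Prune**$(L,\hat D)$:

1. For each $c\in L$, let $r(c)$ be the least $r\ge0$ such that $\hat D(B(c,r))\ge w/2$ and $\hat D(B(c,3r))\le\frac54\hat D(B(c,r))$.
2. Scan $L$ in order of nondecreasing $r(c)$. Keep $c$ if $\|c-c'\|>3r(c)+3r(c')$ for every $c'$ already kept.
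3. Classify a point by the kept center nearest to it in $\rho_L$.

**Theorem 3.** *Assume the following, where balls are centered in $L$.*

*(i) Every ball $B$ has $|\hat D(B)-D(B)|\le0.01\max\{D(B),w\}$.*

*(ii) If $D_i(B(c,3r))\le1/2$, then $D_i(B(c,3r))\ge\frac32D_i(B(c,r))$.*

*(iii) There are $c_j\in L$ and $r_j>0$ with $D_j(B(c_j,r_j))\ge1-w/100$ for all $j$, and $\|c_j-c_l\|\ge20(r_j+r_l)$ for all $j\ne l$.*

*Then Prune keeps exactly one center $c_j'$ for each component $j$. It satisfies $\|c_j'-c_j\|\le6r_j$, and every point of $B(c_j,r_j)$ is assigned to it.*

*Proof.* By (i), the ratio $\hat D(B)/D(B)$ lies in $[0.97,1.03]$ whenever $\hat D(B)\ge w/2$ or $D(B)\ge w/2$.

Call $i$ a *home* of $c$ if $D_i(B(c,3r(c)))>1/2$. Every $c$ has a home. Otherwise (ii) would give $D(B(c,3r(c)))\ge\frac32D(B(c,r(c)))$, and the empirical ratio would exceed $5/4$. The balls $B(c,3r(c))$ of kept centers are disjoint, so no two kept centers share a home.

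By (iii), $B(c_j,r_j)$ has mass at least $0.99w$, while $B(c_j,3r_j)\setminus B(c_j,r_j)$ has mass at most $w/100$. Hence $r(c_j)\le r_j$. Either $c_j$ is kept, or an earlier kept center blocks it. In both cases some kept $c_j'$ has $r(c_j')\le r_j$ and $\|c_j'-c_j\|\le6r_j$. Then $B(c_j',3r(c_j'))\subseteq B(c_j,9r_j)$, which misses $B(c_l,r_l)$ for $l\ne j$. So $j$ is the only home of $c_j'$. All homes are now taken, and no other center is kept.

Finally, let $x\in B(c_j,r_j)$. Then $\rho_L(x-c_j')\le7r_j$, while for $l\ne j$ we have $\rho_L(x-c_l')\ge20(r_j+r_l)-r_j-6r_l>7r_j$. □

## 3 Results for Gaussian and Log-Concave Mixtures

From now on the components are log-concave. Our main probabilistic tool is the dilation inequality of Lovász and Simonovits [23], in the form proved by Guédon [14]. For a log-concave random vector $x$, a seminorm $N$, a point $c$, and all $r\ge0$ and $\theta\ge1$, it states that
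$$\Pr[N(x-c)>\theta r]\le\Pr[N(x-c)>r]^{(\theta+1)/2}.\tag{5}$$

We need three consequences. First, (5) and Markov's inequality give
$$\Pr[N(x)>4\theta\,\mathbf EN(x)]\le2^{-\theta}.\tag{6}$$
Next, let $p=\Pr[N(x-c)\le r]$ and $P=\Pr[N(x-c)\le\theta r]$. If $P\le1/2$, then $e^{-2P}\le1-P\le e^{-p\theta/2}$. Thus
$$P\le1/2\quad\Longrightarrow\quad p\le4P/\theta.\tag{7}$$
Lastly, for $\theta=3$ we get $P\ge2p-p^2$. So hypothesis (ii) of Theorem 3 always holds.

Fix $\phi=C_1\lambda$, so that $\gamma=O(\lambda^{7/2})$. Let
$$m=\lceil C_2(k/w)^2d_t\rceil,\qquad d_2=d\log^3(2d),\qquad d_t=d^t\ \text{ for } t\ge4.$$
Here $C_1$ and $C_2$ are sufficiently large constants.

**Lemma 2.** *Let $L$ be a fixed list with $|L|\le1600/w^3$. A set of $m$ independent samples is regular with probability at least $0.7$.*

*Proof.* By Chebyshev's inequality, (R1) fails with probability at most $4k/(wm)\le0.1$.

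Given its label, $\zeta=\zeta_y$ is centered and log-concave, with covariance at most $I$. We claim that $\mathbf EN(\zeta)^t=O(1)$ for all $N\in\mathcal F$. For $t=2$ this is immediate. In general, Storozhenko [24, Theorem 1.3] proves that $(Ct)^t\|v\|^t-\mathbf E\langle v,z\rangle^t$ is a sum of squares for every isotropic log-concave $z$, where $C$ is an absolute constant. Write $\zeta=Sz$ with $\|S\|\le1$ and substitute $S^Tv$ for $v$. Since $\|v\|^t-\|S^Tv\|^t$ is also a sum of squares, the claim follows.

By (6), both $\Pr[N(\zeta)>\phi]$ and $\mathbf E(N(\zeta)^t-\phi^t)_+$ are then smaller than any prescribed power of $w/2$, once $C_1$ is large. Typicality involves at most $|L|^2+k$ directions. So the expected number of atypical samples is at most $h/10$, and (R2) fails with probability at most $0.1$.

Let $W=\max_N\sum_y(N(\zeta_y)^t-\phi^t)_+$. If $W\le h$ then (R3) holds, so it suffices to show that $\mathbf EW\le h/10$. Put $z_y=\zeta_y^{\otimes t/2}$, and let $\varepsilon_y$ be independent random signs. Symmetrization and the contraction principle [20, Chapter 4] give
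$$\mathbf EW\le\frac h{20}+2\,\mathbf E\max_N\sum_y\varepsilon_yN(\zeta_y)^t\le\frac h{20}+2\,\mathbf E\Big\|\sum_y\varepsilon_yz_yz_y^T\Big\|.$$
Passing to the Frobenius norm and using (6), the last expectation is at most $(m\,\mathbf E\|\zeta\|^{2t})^{1/2}=O(\sqrt{md^t})$. This is at most $h/40$ when $t\ge4$.

For $t=2$ we use the following bound [25] for independent, centered, symmetric $d\times d$ matrices $S_y$:
$$\mathbf E\Big\|\sum_yS_y\Big\|\le C\sqrt{\log2d}\,\Big\|\sum_y\mathbf ES_y^2\Big\|^{1/2}+C\log(2d)\Big(\mathbf E\max_y\|S_y\|^2\Big)^{1/2}.$$
By (6), $\mathbf E\|\zeta\|^2\langle u,\zeta\rangle^2=O(d)$ for unit $u$, and $\mathbf E\max_y\|\zeta_y\|^4=O(d^2\log^4m)$. With $S_y=\varepsilon_y\zeta_y\zeta_y^T$ the bound is therefore $O(\sqrt{md\log2d}+d\log(2d)\log^2m)$, which is again at most $h/40$. □

Say that $L$ *locates* component $j$ if it contains a point within distance $\gamma\sigma_j$ of $\mu_j$.

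**Lemma 3.** *Assume (S) and (N) with $\Lambda\ge300\gamma$. Let $L$ be a fixed list with $|L|\le1600/w^3$ that does not locate every component, and let $A$ consist of $m$ fresh samples. With probability at least $1/2$, the output of Peel$(A,L)$ locates a component that $L$ does not.*

*Proof.* Let $F$ be the set of components located by $L$, and fix $i\notin F$. Recall that $\rho_L$ is Euclidean on differences of points of $L$. For distinct $j,l\in F$ we therefore have
$$\rho_L(\mu_j-\mu_l)\ge\Delta_{jl}-2\gamma(\sigma_j+\sigma_l)>\Lambda(\sigma_j+\sigma_l)/2.$$
So the balls $B(\mu_j,\Lambda\sigma_j/2)$ with $j\in F$ are disjoint. At most one of them, with index $j^*$ say, has $D_i$-measure greater than $1/2$. Apply (7) to each of the others, with $\theta=\Lambda/(4\beta)$:
$$\sum_{j\in F\setminus\{j^*\}}D_i\big(B(\mu_j,2\beta\sigma_j)\big)\le\frac{16\beta}{\Lambda}\sum_{j\in F}D_i\big(B(\mu_j,\Lambda\sigma_j/2)\big)\le\frac1{200}.$$
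By Markov's inequality, with probability at least $0.9$ the balls on the left contain at most $w_im/20$ samples with label $i$. By Lemma 2, with probability at least $1/2$ this holds and $A$ is also regular.

On that event, suppose that every owner in Theorem 2 belongs to $F$, and count the samples with label $i$. At most $wm/20$ lie outside the owned sets. By part (b), at most $w_im/10$ lie in sets owned by $j^*$. By part (a), at most $w_im/20$ lie in the other owned sets. The total is less than $w_im/2$, contradicting (R1). So some owner lies outside $F$, and part (a) shows that it is located. □

We can now give the full algorithm, with failure probability $\delta\in(0,1)$.

**Learn**:

1. Start with $L=\emptyset$. For $4k$ rounds, draw a fresh set $A$ of $m$ samples and add the output of Peel$(A,L)$ to $L$.
2. Run step 1 independently $\lceil\log_2(3/\delta)\rceil$ times, and let $L$ be the union of the lists.
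3. Draw $O(w^{-1}\log(|L|/(w\delta)))$ validation samples and run Prune.

**Theorem 4.** *For every even $t\ge2$ there is a constant $C$ with the following property. Let $D$ be a mixture of at most $k$ log-concave distributions with weights at least $w$. Put*
$$\Lambda=C\log^{7/2}(2/w),\qquad\tau=C\log\frac{n}{w\delta}.$$
*If the components are Gaussian, put $\tau=C\sqrt{\log(n/(w\delta))}$ instead. Assume that*
$$\|\mu_i-\mu_j\|\ge(\Lambda+\tau)(\sigma_i+\sigma_j)\quad\text{for all } i\ne j,$$
$$\mathrm{spr}_t(V)\ge\Lambda\min_{i\in V}\sigma_i\quad\text{for all } V\text{ with }|V|\ge2.$$
*Then, with probability at least $1-\delta$, Learn returns exactly one center per component and correctly classifies all of $n$ further samples. It uses $O(d_t\,k^3w^{-2}\log(2/\delta))$ samples and runs in time polynomial in $d$, $1/w$, $n$ and $\log(1/\delta)$.*

*Proof.* Take $C$ large enough that $\Lambda\ge300\gamma$. Throughout step 1 we have $|L|\le4km/h\le1600/w^3$. Call a round successful if it locates a new component or if all components are already located. By Lemma 3, the number of successful rounds stochastically dominates a binomial variable with parameters $4k$ and $1/2$. So step 1 locates every component with probability at least $1/2$. After step 2, with probability at least $1-\delta/3$, there are $c_j\in L$ with $\|c_j-\mu_j\|\le\gamma\sigma_j$ for all $j$.

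Condition on such a list, and put $r_j=(\gamma+\tau/21)\sigma_j$. We have $|L|=O(w^{-3}\log(3/\delta))$. Apply (6), or the Gaussian tail bound, in each of the at most $|L|^2$ directions defining $\rho_L$. This gives
$$D_j(B(c_j,r_j))\ge1-\frac{w\delta}{100n}.\tag{8}$$
Also $\Delta_{jl}\ge21(r_j+r_l)$, so $\|c_j-c_l\|\ge20(r_j+r_l)$. Thus hypothesis (iii) of Theorem 3 holds.

Hypothesis (i) holds with probability at least $1-\delta/3$. To see this, apply Chernoff bounds, for each $c\in L$, to the open and closed balls whose radii are the quantiles of $\rho_L(x-c)$ at multiples of $w/1000$. Monotonicity handles the other radii.

By (8), with probability at least $1-\delta/3$ each of the $n$ further samples lies in the ball $B(c_j,r_j)$ of its own component. Theorem 3 completes the proof. □

To label the training points too, split the data into halves and let each half classify the other, as in [1]. Both centers found for component $j$ lie within $7r_j$ of $\mu_j$, so matching nearest centers merges the two partitions correctly.

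### 3.1 Pairwise Separation Conditions

The algorithm never has to check (N). Here are three simple conditions that imply it.

**Corollary 1.** *In Theorem 4, the assumption on the spread may be replaced by any one of the following.*

*(a) For all $i\ne j$ with $w_i\ge w_j$,*
$$\Delta_{ij}\ge2\Lambda\min(\sigma_i,\sigma_j)\,\min\{1/w_j,\ k+w_i/w_j\}^{1/t}.$$

*(b) The means lie in an affine subspace of dimension $r$, and for all $i\ne j$,*
$$\Delta_{ij}\ge3\Lambda\min(\sigma_i,\sigma_j)\,\max\{\sqrt r,\ (w_i/w_j)^{1/t}\}.$$

*(c) The weights are equal and, for all $i$ and $q$, the $q$-th nearest other mean to $\mu_i$ is at distance at least $3\Lambda\sigma_iq^{1/t}$.*

*Proof.* For distinct $i,j\in V$, one of $\mu_i,\mu_j$ is at distance at least $\Delta_{ij}/2$ from $\mu_V$ along $u_{ij}$. Hence
$$\mathrm{spr}_t(V)\ge\big(\min(w_i,w_j)/w_V\big)^{1/t}\,\Delta_{ij}/2.\tag{9}$$

For (a), let $i$ and $j$ be the heaviest and second heaviest members of $V$. Then $w_V\le\min\{1,\ w_i+kw_j\}$, and (9) gives (N).

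For (b), if some $i\in V$ has $w_i\ge w_V/2$, use (9) with any other $j\in V$. Otherwise, two labels drawn independently from $V$ according to the weights differ with probability at least $1/2$. The covariance of the means then has trace at least $\frac14\min_{i\ne j\in V}\Delta_{ij}^2$ and rank at most $r$. So $\mathrm{spr}_t(V)\ge\mathrm{spr}_2(V)\ge\Lambda\sigma_V$.

For (c), take any $i\in V$ and the $j\in V$ farthest from it. Apply (9) and the hypothesis with $q=|V|-1$. □

For example, take $k$ equally weighted components with arbitrary covariances of norm at most $1$, whose means lie in an unknown subspace of dimension $O(\log k)$. By (b), separation $\mathrm{polylog}(kn)$ suffices, with a number of samples nearly linear in $d$. The guarantees of [1, 10, 21] ask for at least $\sqrt k$. Those of [15, 17] ask for $k^{\Omega(1)}$ if they are to run in polynomial time.

For completeness, we record a bound without the factor $\Lambda$. It is a routine combination of Theorem 3 with known list decoding.

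**Theorem 5.** *Let the components be log-concave with $\sigma_i^2=\|\Sigma_i\|$, and define $\tau$ as in Theorem 4 with $nd$ in place of $n$. Assume that for all $i\neq j$,*
$$\Delta_{ij}\ge C\big(\sigma_i/\sqrt{w_i}+\sigma_j/\sqrt{w_j}\big)+\tau(\sigma_i+\sigma_j).$$
*Then the classification guarantee of Theorem 4 can be achieved in polynomial time with $O((d/w)\log(1/(w\delta)))$ samples.*

*Proof.* The algorithm of [9, Theorem 1] takes $\alpha<1/2$, $\sigma$, and $\Omega(d/\alpha)$ points, of which a fraction $\alpha$ are independent draws from a distribution with covariance at most $\sigma^2I$. It returns $O(1/\alpha)$ points, and with high probability one of them is within $O(\sigma/\sqrt\alpha)$ of the mean.

Run it on $O(d/w)$ samples, for every power of two $\alpha\in[w/8,1/4]$ and every $\sigma=2^a\|y-y'\|$. Here $|a|=O(\log2d)$, and $y,y'$ range over a second sample of the same size. With probability at least $0.9$, two draws from $D_j$ are at a distance between $\Omega(\sigma_j)$ and $O(\sqrt d\,\sigma_j)$. The lower bound holds because a one-dimensional log-concave density of variance $1$ is bounded. So, with probability at least $1/2$, some run returns a point within $O(\sigma_j/\sqrt{w_j})$ of $\mu_j$.

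Repeat $O(\log(2k/\delta))$ times and let $L$ be the union of the outputs. Conclude as in Theorem 4, with $r_j=O(\sigma_j/\sqrt{w_j})+\tau\sigma_j/21$. □

Up to constants, and for $\delta\ge1/n$, this hypothesis follows from those of Theorems 6 and 7 of [1]. Merging the two lists before pruning gives one algorithm that succeeds under the hypothesis of either Theorem 4 or Theorem 5, with the larger value of $\tau$.

## 4 Lower Bounds

Theorem 8 of [1] makes one particular arrangement of means collapse, by giving all components a covariance that cancels the covariance of the means. The same choice works for any $V$ with $\mathrm{spr}_2(V)\le\sigma_V$. We show that it then defeats all low-degree polynomials, a standard proxy for efficient algorithms [19]. The proof is a Hermite calculation of the kind used for hidden-subspace problems in [11, 12].

Fix such a set $V$ with $|V|\ge2$. Translate and rescale so that $\mu_V=0$ and $\sigma_V=1$. Put $p_i=w_i/w_V$ and $S=\sum_{i\in V}p_i\mu_i\mu_i^T$, so that $S\preceq I$. The mixture
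$$D_V=\sum_{i\in V}p_i\,\mathcal N(\mu_i,\ I-S)$$
has the prescribed means and relative weights, and it respects every variance bound $\sigma_i^2$. Let $\mathbb P$ be the law of $n$ samples from $D_V$, all multiplied by the same uniformly random orthogonal matrix. Let $\mathbb Q$ be the law of $n$ samples from $\mathcal N(0,I)$.

**Theorem 6.** *Suppose that $\kappa=6(k/w)\,n^{1/3}(\nu/d)^{1/2}\le1/2$. Then every polynomial $F$ of degree at most $\nu$ in the $n$ samples satisfies*
$$(\mathbf E_{\mathbb P}F-\mathbf E_{\mathbb Q}F)^2\le2\kappa^3\operatorname{Var}_{\mathbb Q}F.$$

*Proof.* Expand $F$ in the orthonormal Hermite polynomials $h_a$. By the Cauchy–Schwarz inequality, it suffices to bound $\sum_{0<|a|\le\nu}(\mathbf E_{\mathbb P}h_a)^2$ by $2\kappa^3$.

Let $x\sim D_V$. Let $z=\mu_i+\sqrt{-1}\,S^{1/2}g$, where $i$ is drawn from $p$ and $g$ is an independent standard Gaussian vector. For all $s$,
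$$\mathbf Ee^{s^Tx-\|s\|^2/2}=\mathbf Ee^{s^Tz}.$$
Comparing coefficients gives $\mathbf Eh_a(Ox)=\mathbf E(Oz)^a/\sqrt{a!}$ for every orthogonal $O$ and every multi-index $a\in\mathbb N^d$. By the multinomial theorem, the sum to be bounded equals
$$\mathbf E_U\sum_{0<\ell_1+\dots+\ell_n\le\nu}\ \prod_{j=1}^n b_{\ell_j}(U),\qquad b_\ell(U)=\frac{\mathbf E(z^TUz')^\ell}{\ell!}.\tag{10}$$
Here $U$ is a uniformly random orthogonal matrix and $z'$ is an independent copy of $z$. We have $b_0=1$. Since $\mathbf Ez=0$ and $\mathbf Ezz^T=S-S=0$, we also have $b_1=b_2=0$.

Let $\Pi$ be the projection onto the span of the means of $V$, which has rank at most $k$, and put $\omega=\|\Pi U\Pi\|$. From $p_i\|\mu_i\|^2\le\|S\|\le1$ we get $\|z\|^2\le1/w+\|\Pi g\|^2$. For $\ell\ge3$, Minkowski's inequality then gives
$$(\mathbf E\|z\|^\ell)^{2/\ell}\le1/w+k(\ell-1)\le\ell/w.$$
Hence $|b_\ell(U)|\le(e\omega/w)^\ell$.

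Next, $\omega^2\le\|\Pi U\Pi\|_F^2$. The right side is a sum of at most $k^2$ terms, each distributed as the square of one coordinate of a random unit vector. So $\mathbf E\omega^q\le(k^2q/d)^{q/2}$ for $q\ge2$.

Finally, at most $2^qn^{q/3}$ tuples $(\ell_j)$ have sum $q$ and all nonzero entries at least $3$. Therefore (10) is at most $\sum_{q=3}^{\nu}\kappa^q\le2\kappa^3$. □

**Remark.** Suppose that $1/w$ and $\nu$ are $d^{o(1)}$. For every fixed $\epsilon>0$, polynomials of degree $\nu$ then fail to distinguish $\mathbb P$ from $\mathbb Q$ with $d^{3/2-\epsilon}$ samples. A learner that finds the number of components, as ours does, would distinguish them.

Conditions (S) and (N) pass to sub-mixtures, so Theorems 4 and 6 address the same question: among arrangements that satisfy the pairwise separation of Theorem 4, when can *every* sub-mixture be learned from $d^{1+o(1)}$ samples? The answer is governed by the single number
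$$\min_{|V|\ge2}\ \mathrm{spr}_2(V)/\sigma_V.$$
If it is at least $\Lambda$, every sub-mixture can be learned. If it is at most $1$, some sub-mixture is low-degree hard for an admissible choice of covariances.

**Remark.** Theorem 6 is a bound for low-degree polynomials, not for all polynomial-time algorithms. It concerns the sub-mixture on $V$, because other components could reveal the hidden subspace. For $t\ge4$ we do not prove a converse for every arrangement, and the lower bound we know of is the worst-case one of [11]. We leave open whether $\Lambda$ in (N) can be an absolute constant.
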